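# Bag Semantics of Datalog via the Chase: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi, Gottlob and Pichler showed that adding tuple identifiers turns stratified Datalog under bag semantics into warded Datalog$^\pm$ under set semantics. We give a short, self-contained proof. It also covers their extension to Datalog$^\pm$ with stratified ground negation, after a small repair to their definition of proof trees. We then reprove their complexity result. For a fixed warded program with such negation, one can decide in polynomial time whether a ground atom has finite multiplicity and, if so, construct an arithmetic circuit for it. Three elementary bijections replace the alternating algorithm and witness trees of the original proof. The multiplicity itself can have exponentially many digits, so its computation is polynomial in arithmetic operations, or in the combined length of input and output.

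## 1 Introduction

Under bag semantics, a Datalog program returns an atom once for each of its derivation trees [10, 11]. Bertossi, Gottlob and Pichler [5] showed how to obtain these duplicates under set semantics. They give every atom a tuple identifier (tid) and let every rule invent a new tid through an existential quantifier. Their main theorem says that the resulting program is warded, and that its chase gives each atom as many tids as it has derivation trees. They extend the theorem to Datalog$^\pm$ with stratified ground negation. For warded programs, they also give algorithms that decide finiteness of multiplicities and compute them.

The correspondence is proved in [5] by matching trees with minimal chase sequences, which must be interleaved in a canonical order. The algorithms need more machinery. They build on the alternating logspace procedure of Arenas, Gottlob and Pieris [3], with its normal form and its records of where nulls originate. Its accepting computations are pruned and matched with pruned proof trees. The procedure is then modified twice, once for finiteness and once for counting.

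Our proof uses none of this. We name each tid by the tree of rules that produced it, and the chase becomes the inductive definition of these trees. To count the trees, we give every short list of atoms one equation, which is a sum or a product. Finiteness is then a cycle test, and the acyclic equations form a circuit. The only result we import is the existence of most general unifiers.

The ingredients have precedents. Naming nulls by terms is the idea of the Skolem chase [9], and the SparqLog system [2] generates tids as Skolem terms. Our merging and unfolding steps are versions of factorization and rewriting [6], or of piece-unification [8]. Berger, Gottlob, Pieris and Sallinger [4] used such resolution steps, together with query decomposition, to simplify the tractability proof of [3]. These methods decide whether a derivation exists, and may find the same one in several ways. What we add is a choice of steps that makes each of them a bijection, so that they can be used to count. Equations for Datalog multiplicities appear in [7], and finiteness for stratified Datalog is decided in [11]. Pumping, counting by sums and products, and removing negation stratum by stratum all occur in [5] as well.

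**Structure and main results.** Section 2 fixes the definitions and Section 6 concludes. Proofs not given in the text are in the appendix.

- Section 3 proves the main theorem of [5] for stratified Datalog.
- Section 4 extends it to Datalog$^\pm$ with stratified ground negation, warded or not. Two conditions on proof trees in [5] conflict when read literally (Example 7), so we formalize the explanation that accompanies them.
- Section 5 treats a fixed warded program with stratified ground negation. Finiteness is decidable in polynomial time, and a finite multiplicity is computable with polynomially many arithmetic operations. The polynomial bound stated in [5] needs such a reading, since no algorithm can always write the answer in binary in polynomial time (Example 9).

## 2 Preliminaries

### 2.1 Warded Datalog$^\pm$

Terms are constants, nulls and variables. An atom is *ground* if all its terms are constants. A rule is a null-free expression

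$$\rho:\quad \exists\bar y\; H \leftarrow A_1,\dots,A_k,\neg B_1,\dots,\neg B_\ell . \tag{1}$$

The variables $\bar y$ occur only in $H$, and every other variable occurs in some $A_i$. Bodies are lists. Programs are finite and stratified [1]. Those without existential variables form Datalog$^{\neg s}$.

The *affected* positions form the least set with the following property: a position in a rule head is affected if it holds an existential variable, or a variable that occurs in $A_1,\dots,A_k$ only at affected positions. A body variable is *harmless* if it occurs in some $A_i$ at an unaffected position. It is *dangerous* if it is not harmless and occurs in $H$.

A program is *warded* if each rule with dangerous variables has a *ward*. This is an atom $A_i$ that contains them all and shares only harmless variables with the $A_j$, $j\neq i$. A program is in Datalog$^{\pm,\neg sg}$ (stratified ground negation) if all variables in negated atoms are harmless. A Datalog$^{\neg s}$ program has no affected positions, so it has both properties.

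The (oblivious) *chase* treats the strata in order. A *trigger* is a rule together with a substitution $h$ of its body variables such that all $h(A_i)$ are present and all $h(B_j)$ are absent. Every trigger fires exactly once and adds $h(H)$, with fresh nulls for $\bar y$.

We use the standard facts about unification [1]. If some substitution makes two atoms equal, they have a most general unifier (mgu) $\theta$. It introduces no new constants and is computable in polynomial time. The substitutions that make the atoms equal are exactly those of the form $g\circ\theta$.

### 2.2 The Two Bag Semantics

A database $D$ is a finite multiset of ground atoms, called facts. Each copy of a fact has its own name.

Let $\Pi$ be a Datalog$^{\neg s}$ program. Each copy of a fact is a one-node *derivation tree* for that fact. Suppose that $T_1,\dots,T_k$ are derivation trees for $h(A_1),\dots,h(A_k)$ and that no $h(B_j)$ has one. We then obtain a derivation tree with root $h(H)$, subtrees $T_1,\dots,T_k$ and further leaves $\neg h(B_j)$. The edges at its root are labelled $\rho$. The multiset $\mathit{DTBS}(\Pi,D)$ contains each atom once for every derivation tree it has.

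The translation of [5] applies to any Datalog$^{\pm,\neg sg}$ program $\Pi$. Write $(z;A)$ for the atom $A$ with an extra argument $z$, its tid. The set $D^+$ gives each copy of a fact a different null as its tid. The program $\Pi^+$ replaces rule (1) by

$$\rho^+:\ \ \exists z\,\exists\bar y\ (z;H)\leftarrow (z_1;A_1),\dots,(z_k;A_k),\ \neg \mathit{Aux}^\rho_1(\bar u_1),\dots,\neg \mathit{Aux}^\rho_\ell(\bar u_\ell),$$

$$\mathit{Aux}^\rho_j(\bar u_j)\leftarrow (z;B_j)\qquad(1\le j\le \ell).$$

Here $\bar u_j$ is the argument list of $B_j$, and $z,z_1,\dots,z_k$ are distinct new variables. The multiset $\mathit{PBBS}(\Pi,D)$ contains a ground atom $A$ once for every $t$ such that $(t;A)$ is in the chase of $D^+$ with $\Pi^+$.

## 3 Bag Semantics for Datalog$^{\neg s}$

We work with an arbitrary Datalog$^{\pm,\neg sg}$ program $\Pi$ until Theorem 5. Regard each copy of a fact in $D$ as a rule with empty body. A *rule tree* is a finite term $\rho(t_1,\dots,t_k)$, where $\rho$ names a rule with $k$ positive body atoms and the $t_i$ are rule trees.

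**Definition 1.** The *valid* trees $t$ and their atoms $\mathrm{at}(t)$ are generated stratum by stratum, as follows. Let $\rho$ be as in (1) and let $t_1,\dots,t_k$ be valid. Suppose that a substitution $h$ of the body variables satisfies $h(A_i)=\mathrm{at}(t_i)$ for all $i$, and that no $h(B_j)$ is the atom of a valid tree. Then $t=\rho(t_1,\dots,t_k)$ is valid, and $\mathrm{at}(t)$ is $h(H)$ with each $y\in\bar y$ replaced by a null named $\langle t,y\rangle$.

The substitution $h$ is unique, since every body variable occurs in some $A_i$. Induction on $t$ gives two facts.

- **(F1)** Nulls occur in $\mathrm{at}(t)$ only at affected positions, and its constants come from $\Pi$ or $D$. Hence $h$ sends harmless variables to such constants.
- **(F2)** Every null in $\mathrm{at}(t)$ has the form $\langle s,y\rangle$ for a subtree $s$ of $t$.

**Example 2.** Let $D$ contain copies $e_1,e_2$ of $E(a)$ and copies $f_1,f_2,f_3$ of $F(a)$. Consider the warded program

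$$\alpha:\ \exists y\,R(y)\leftarrow E(a);\qquad \beta:\ T(x)\leftarrow R(x),F(a);\qquad \gamma:\ Q(a)\leftarrow R(x),T(x).$$

The tree $\alpha(e_i)$ has the atom $R(\langle\alpha(e_i),y\rangle)$. Hence $\gamma(\alpha(e_i),\beta(\alpha(e_j),f_k))$ is valid exactly when $i=j$, and $Q(a)$ has six valid trees. □

**Lemma 3.** *Up to the names of nulls, and apart from its Aux-atoms, the chase of $D^+$ with $\Pi^+$ is $\{(t;\mathrm{at}(t)) : t\text{ valid}\}$.*

*Proof.* We name the nulls as they appear. The tid of a copy of a fact is the name of that copy. When $\rho^+$ fires on atoms with tids $t_1,\dots,t_k$, call the new tid $t=\rho(t_1,\dots,t_k)$, and call the null for $y\in\bar y$ by the name $\langle t,y\rangle$. These names are fresh. Indeed, each tid belongs to one atom, so $\rho,t_1,\dots,t_k$ determine the trigger, and no trigger fires twice.

Assume the claim for the strata below that of $\rho$. Then $h(\mathit{Aux}^\rho_j(\bar u_j))$ is present exactly when $h(B_j)$ is the atom of a valid tree. So, for valid $t_i$, the rule $\rho^+$ fires on the atoms $(t_i;\mathrm{at}(t_i))$ exactly when $t=\rho(t_1,\dots,t_k)$ is valid, and it adds $(t;\mathrm{at}(t))$. The two sets are therefore generated from $D^+$ by the same operation. ∎

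The translation also preserves the syntactic classes, because a tid variable occurs only once in its rule (Appendix A).

**Proposition 4.** *If $\Pi$ is in Datalog$^{\pm,\neg sg}$, then so is $\Pi^+$. If $\Pi$ is also warded, then so is $\Pi^+$.*

The main theorem of [5] follows.

**Theorem 5.** *For every Datalog$^{\neg s}$ program $\Pi$ and multiset database $D$, the program $\Pi^+$ is a warded Datalog$^{\pm,\neg sg}$ program, and $\mathit{DTBS}(\Pi,D)=\mathit{PBBS}(\Pi,D)$.*

*Proof.* The first claim is a case of Proposition 4. Without existential variables, Definition 1 is the recursion that defines derivation trees, with the atom labels and negated leaves omitted. These are determined by the rule tree, since each $h$ is unique. So the derivation trees for $A$ are in bijection with the valid trees with atom $A$. By Lemma 3, the latter are the tids of $A$. ∎

## 4 Bag Semantics for Datalog$^{\pm,\neg sg}$

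For programs with existential variables, [5] counts proof trees.

**Definition 6.** A *labelling* of a rule tree assigns to each node an atom over constants and nulls, subject to two conditions.

- **(P1)** At a node with rule (1), some substitution sends $H$ to the label of the node and $A_1,\dots,A_k$ to the labels of its children. It sends each $B_j$ to an atom without a proof tree. It sends $\bar y$ to distinct nulls that do not occur below the node, and we say that the node *creates* them.
- **(P2)** Two nodes that create the same null have identical labelled subtrees.

A *proof tree* for $A$ is a labelled rule tree with root label $A$ that repeats nulls only where it must:

- **(P3)** Two occurrences of nulls are equal only if they are equal in every labelling of this rule tree.

The multiset $\mathit{PTBS}(\Pi,D)$ contains each ground atom once for every proof tree it has, counted up to renaming of nulls.

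Conditions (P2) and (P3) stand for conditions (7) and (8) of [5, Section 4.1]. The stated purpose of (8) is to exclude unforced repetitions of nulls. Its wording, however, lets two branches share a null only if both carry that null up to a join. This overlooks repetitions forced by (7).

**Example 7.** Let $D=\{E(a)\}$, and take the rules

$$\exists y\,R(y)\leftarrow E(a);\quad \exists y\,S(y)\leftarrow R(x);\quad T(x)\leftarrow S(x);\quad Q(a)\leftarrow S(x),T(x).$$

The chase derives $Q(a)$ once. The two $S$-nodes of its tree create the same null, so (7) makes the $R$-nodes below them share a null too. The latter null reaches no join, so the wording of (8) leaves $Q(a)$ without a proof tree. Under (P3) it has exactly one. □

**Theorem 8.** *For every Datalog$^{\pm,\neg sg}$ program $\Pi$ and multiset database $D$, with proof trees as in Definition 6, $\mathit{PTBS}(\Pi,D)=\mathit{PBBS}(\Pi,D)$.*

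*Proof Idea.* A rule tree has a labelling exactly when it is valid, and (P3) selects one labelling up to renaming. Lemma 3 then applies. Appendix B gives the proof.

## 5 Deciding Finiteness and Computing Multiplicities

Fix a warded Datalog$^{\pm,\neg sg}$ program $\Pi$. The input is a database $D$, with all copies listed, and a ground atom $A$. By Lemma 3, the multiplicity of $A$ in $\mathit{PBBS}(\Pi,D)$ is the number of valid trees with atom $A$. This number can be very large.

**Example 9.** Take the single Datalog rule $P(y)\leftarrow P(x),P(x'),E(x,x',y)$. Let $D$ consist of two copies of $P(a_0)$ and the facts $E(a_i,a_i,a_{i+1})$ for $0\le i<n$. Each step squares the multiplicity. So $P(a_n)$ has multiplicity $2^{2^n}$, which has $2^n+1$ binary digits. □

We therefore aim for a circuit. Let $K$ be the set of constants in $\Pi$, $D$ and $A$. In each rule, replace the harmless variables by elements of $K$ in all possible ways. This gives polynomially many rules. By (F1), each node of a valid tree applies exactly one of them, so every ground atom keeps its number of valid trees.

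Negated atoms are now ground. We remove them in the proof of Theorem 12, and assume until then that there are none. By wardedness, after reordering bodies, every rule has the form

$$\rho:\quad\exists\bar y\;H\leftarrow W(\bar x),\,S. \tag{2}$$

Here $W$ is the ward, or is empty if there are no dangerous variables, and $\bar x$ lists its variables. All variables of $H$ lie in $\bar x,\bar y$, and *the list $S$ contains no variable from $\bar x,\bar y$*. This is our only use of wardedness. Facts have the form (2) with $W$ and $S$ empty.

Next, split each rule through a new predicate $P_\rho$:

$$\rho':\ \ \exists\bar y\;P_\rho(\bar x\mid\bar y)\leftarrow W(\bar x),S;\qquad\qquad \rho'':\ \ H\leftarrow P_\rho(\bar x\mid\bar y). \tag{3}$$

This replaces each node of a tree by two nodes, and again preserves the counts. From now on, trees refer to the rules (3). We call the arguments before the bar *inputs* and those after it *outputs*.

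Let $m\ge1$ bound the length of the bodies in $\Pi$. A *goal* is a list $q=(G_1,\dots,G_n)$ of $n\le m$ atoms over variables and $K$, with old or new predicates. Arities are bounded, so there are polynomially many goals up to renaming of variables.

A *match* of $q$ is a tuple $(t_1,\dots,t_n)$ of valid trees such that one substitution $h$ gives $h(G_i)=\mathrm{at}(t_i)$ for all $i$. Its *size* is its total number of nodes. Let $M(q)$ be the set of matches and $N(q)$ their number. The empty goal has one match, and we want $N(A)$.

To each nonempty goal $q$ we apply the first of the following cases that fits. Within a case we always take the leftmost eligible atom or pair.

1. **Choose.** Some $G_i$ has an old predicate. For each rule $\rho''$, renamed apart from $q$, whose head unifies with $G_i$, replace $G_i$ by $P_\rho(\bar x\mid\bar y)$ and apply the mgu. Call the result $q_\rho$. Then $N(q)=\sum_\rho N(q_\rho)$.

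2. **Merge.** Some term is an output of both $G_i$ and $G_j$, with $i<j$. If these atoms do not unify, then $N(q)=0$. Otherwise, delete $G_j$ and apply their mgu to obtain $q'$. Then $N(q)=N(q')$.

3. **Unfold.** In the remaining case, call an atom *free* if its outputs are distinct variables and none of them is an input anywhere in $q$. If no atom is free, then $N(q)=0$. Otherwise, replace a free atom $P_\rho(\bar u\mid\bar v)$ by $W(\bar u)$ to obtain $q'$. Then $N(q)=N(q')\cdot N(S)$, where $W$ and $S$ are those of $\rho$, and $0\cdot\infty=0$.

No step lengthens the list, and $S$ is part of a rule body. So all lists on the right-hand sides are goals.

**Example 10.** (ex. 2 cont.) Choosing and unfolding lead from $Q(a)$ to the goal $(P_\alpha(\,\mid x),P_\beta(x\mid\,))$, in which only the second atom is free. Hence

$$\begin{aligned}N(Q(a))&=N\big(P_\alpha(\,\mid x),R(x)\big)\cdot N(F(a))=3\,N\big(P_\alpha(\,\mid x),P_\alpha(\,\mid x)\big)\\&=3\,N\big(P_\alpha(\,\mid x)\big)=3\,N(E(a))=6.\end{aligned}$$

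The merge ensures that the copy of $E(a)$ is chosen only once. □

**Lemma 11.** *Each equation in cases 1–3 comes from a bijection between $M(q)$ and the corresponding disjoint union or product of sets of matches. Every match of $q$ is strictly larger than each match to which it corresponds.*

*Proof Idea.* Case 1 distinguishes the last rule applied. Case 2 holds because a null names the tree that created it. In case 3, a largest tree in a match belongs to a free atom, and the outputs of a free atom constrain nothing. Appendix C gives the proof.

**Theorem 12.** *Fix a warded Datalog$^{\pm,\neg sg}$ program $\Pi$. Given a multiset database $D$ and a ground atom $A$, let $\mu$ be the multiplicity of $A$ in $\mathit{PBBS}(\Pi,D)$.*

1. *Whether $\mu$ is finite can be decided in polynomial time.*
2. *If $\mu$ is finite, a circuit over $+,\times,0,1$ with value $\mu$ can be constructed in polynomial time. Evaluating it takes polynomially many arithmetic operations, and a number of bit operations polynomial in the input size and the binary length of $\mu$.*

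*Proof Idea.* Discard the goals without matches. If the remaining equations lead from $A$ to a cycle, there are arbitrarily large matches. Otherwise the equations are the circuit. Appendix C gives the proof.

## 6 Conclusions and Future Work

Once tids are named by rule trees, the chase of the translated program lists the derivations of the original one. For warded programs, the goals needed to count these derivations have bounded length, and one system of equations settles both finiteness and multiplicity. The inexpressibility results of [5, Section 6] are independent of these theorems, and we have not revisited them. A natural next step is to adapt the equations to semiring provenance [7]. This requires a decision on how to weight a subtree shared by two merged atoms.

## A Proofs for Section 3

*Proof of Proposition 4.* The variables of $\rho$ keep their positions in the head and positive body of $\rho^+$, and no Aux-predicate occurs in a positive body. So an original position is affected in $\Pi^+$ exactly when it is affected in $\Pi$. The variables of $\rho$ are therefore harmless or dangerous as before, and negation stays ground.

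Each $z_i$ occurs once in $\rho^+$, so it is neither dangerous nor shared, and a ward remains a ward. An Aux-rule has a single body atom, which serves as its ward. Placing $\mathit{Aux}^\rho_j$ in the stratum of $B_j$ stratifies $\Pi^+$. ∎

## B Proofs for Section 4

*Proof of Theorem 8.* By Lemma 3, it suffices to show that erasing labels is a bijection from the proof trees for a ground atom $A$, up to renaming, to the valid trees with atom $A$. We use induction on strata. Negated atoms are instantiated to ground atoms by (F1), so we may assume that Definitions 1 and 6 evaluate them alike.

*A valid tree has a labelling.* Label the node with subtree $s$ by $\mathrm{at}(s)$. Then (P1) follows from Definition 1 and (F2). Condition (P2) holds because the null $\langle s,y\rangle$ determines $s$.

*A tree with a labelling is valid.* Every null in the labelling is created at a lowest node containing it. By (P1) and (P2), all nodes that create it have the same rule subtree $s$ and create it for the same variable $y$. Replace the null everywhere by $\langle s,y\rangle$. Working upwards from the leaves, this replacement turns each substitution in (P1) into the one required by Definition 1. So each subtree $s$ is valid, and its root label becomes $\mathrm{at}(s)$.

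It follows that all labellings of a valid tree $t$ have the same constants in the same places. Their root label is the ground atom $A$ exactly when $\mathrm{at}(t)=A$. Up to renaming, a labelling is determined by which occurrences of nulls are equal.

*Exactly one labelling satisfies (P3).* That condition prescribes which occurrences are equal, so there is at most one. For existence, let $\lambda_1,\dots,\lambda_r$ be the finitely many labellings of $t$ up to renaming. At each occurrence $o$ of a null, put a null named $(\lambda_1(o),\dots,\lambda_r(o))$. Two occurrences are now equal exactly when they are equal in every $\lambda_i$. This gives (P3) and preserves (P1). If two nodes now create the same null, they do so in every $\lambda_i$. Their subtrees then agree in every $\lambda_i$, which gives (P2). ∎

One could also resolve the conflict of Example 7 by weakening (P2), so that it asks only for the same rule subtree and the same existential variable. The proof applies to that reading as well.

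## C Proofs for Section 5

*Proof of Lemma 11.* **Choose.** In a match, $t_i=\rho''(s)$ for a unique rule $\rho$ and valid tree $s$. A tuple of this form matches $q$ exactly when some $h$ satisfies

$$h(G_i)=h(H),\qquad h(P_\rho(\bar x\mid\bar y))=\mathrm{at}(s),\qquad h(G_j)=\mathrm{at}(t_j)\quad(j\neq i).$$

The first equation says that $h$ factors through the mgu. So the condition holds exactly when replacing $t_i$ by $s$ gives a match of $q_\rho$. The size drops by one.

In the other two cases, all atoms have new predicates. By (3) and (F2), every match, with substitution $h$, has the following property.

> (∗) The outputs of $G_i$ are sent to distinct nulls $\langle t_i,y\rangle$. Each input of $G_i$ is sent to a constant or to a null $\langle s,y\rangle$, where $s$ is a proper subtree of $t_i$.

**Merge.** By (∗), the shared output forces $t_i=t_j$. So $h$ unifies $G_i$ and $G_j$ and factors through their mgu. Deleting $t_j$ therefore gives a smaller match of $q'$. Conversely, a match of $q'$ becomes a match of $q$ by repeating $t_i$ in place $j$.

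**Unfold.** Suppose that $q$ has a match, and let $t_i$ be a largest tree in it. By (∗), the outputs of $G_i$ are distinct variables. None is an input anywhere in $q$, since $t_i$ is not a proper subtree of any $t_j$. So a goal without a free atom has no match.

Now let $G_i=P_\rho(\bar u\mid\bar v)$ be any free atom. Since case 2 does not apply, each variable of $\bar v$ occurs only once in $q$. In a match we have $t_i=\rho'(w,\bar s)$, where $\mathrm{at}(w)=h(W(\bar u))$ and $\bar s$ matches $S$. (Omit $w$ if $W$ is empty.) Replacing $t_i$ by $w$ and recording $\bar s$ gives an injection $M(q)\to M(q')\times M(S)$. The total size drops by one.

To see that this map is onto, take a match of $q'$, with substitution $h$ and with tree $w$ for $W(\bar u)$. Take also any match $\bar s$ of $S$. Since $S$ contains no variable of $\bar x$, its substitution is compatible with $\bar x\mapsto h(\bar u)$. Hence $t_i=\rho'(w,\bar s)$ is valid, and its atom has inputs $h(\bar u)$. The variables $\bar v$ are distinct and absent from $q'$, so we can extend $h$ by sending them to the outputs of $\mathrm{at}(t_i)$. This gives the required match of $q$. ∎

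*Proof of Theorem 12.* Suppose first that the rules have the form (2), without negation. Compute the equations of all goals, which takes polynomial time. Call the goals on the right-hand side of the equation of $q$ its *successors*, and regard a merge as a sum with at most one term.

Call a goal *live* if it has a match. To find the live goals, mark the empty goal. Then repeatedly mark each sum with a marked successor and each product with both successors marked. By Lemma 11, marked goals are live. By the same lemma and induction on the size of a match, all live goals get marked. If the goal $(A)$ is not live, then $\mu=0$.

Otherwise, draw an edge from every live goal to each of its live successors, and keep the part reachable from $(A)$. By Lemma 11, each edge $q\to q'$ gives an injection $M(q')\to M(q)$ that strictly increases size. For a product, we obtain it by fixing a match of the other factor.

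If some goal $q$ lies on a cycle, composing these injections gives a size-increasing map from the nonempty set $M(q)$ to itself. So $M(q)$ is infinite. Since it injects into $M(A)$, the multiplicity $\mu$ is infinite.

If there is no cycle, the equations form a circuit whose only input is the empty goal, with value $1$. By Lemma 11, the gate $q$ computes $N(q)$. Hence $\mu$ is finite and is the value of the circuit. The injections show that no gate has a value above $\mu$, which gives the bound on bit operations.

Finally, allow negation. Once the harmless variables have been instantiated, all negated atoms are ground. Process the strata in order, and suppose that negation has been removed from the lower ones. Use the marking procedure on those lower strata to test each negated atom of the current stratum. Delete every rule in which such an atom is live, and erase the negated atoms from the other rules. This leaves the valid trees unchanged. After polynomially many tests, all rules have the form (2). ∎

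The same bounds hold if the multiplicities in $D$ are given in binary. For each copy $\rho$ of a fact, the atom $P_\rho$ has no arguments and exactly one valid tree. The copies thus contribute equal summands in case 1, so we can keep one of them and multiply its summand by the number of copies.
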